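# How Much Can a Prior Help in Online Conformal Prediction with Intermittent Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermittent mirror online conformal prediction (IM-OCP) combines a prior on the scores with a coverage guarantee that holds for every data sequence, on average over the feedback. We determine, up to constant factors, the least quantile loss compatible with such a guarantee when the prior is exactly right. Suppose that the expected number of errors must stay within $K$ of its target at all times, and that the feedback probabilities $p$ are drawn from an arbitrary law on $(0,1]$. Over long horizons, the optimal excess loss per round is of order $\varepsilon^2$, where
$$\varepsilon=\mathbb E\min\Big\{\frac1\varepsilon,\ \frac1{Kp},\ \frac1{\sqrt{Kp}}\Big\}.$$
The lower bound covers all randomized calibrators. It is matched by a mirror method that releases large importance weights gradually. For $p\ge1/K$ the optimum is $(\mathbb E[1/p]/K)^2$, whereas IM-OCP with the true prior pays at least the square root of this order. When $p$ can approach zero, the rate has two phase transitions.

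## I. Introduction

Online conformal prediction (OCP) adjusts prediction sets so that their error frequency tracks a target on every data sequence. Adaptive conformal inference (ACI) [1] does so by gradient descent, and importance weighting extends it to feedback that arrives only at random times [2]. Prior information on the scores was brought into OCP in [3]. Wang, Zecchin and Simeone [4] combined these ingredients in IM-OCP, which encodes the prior in a mirror map. Their bounds do not show how much a correct prior can save. They also become vacuous as the smallest feedback probability $p_{\min}$ tends to zero.

With *full* feedback, the cost of worst-case coverage on i.i.d. data is now understood. Gui, Barber and Ma [5] found the optimal disagreement with an oracle and showed that ACI is suboptimal. Liang, Ren and Chen [6] found the optimal mean squared error of the training-conditional coverage, and Liu [7] treated set size under a one-sided quota. In [6], [7], confining the error count to a window of width $K$ costs order $K^{-2}$ per round, a law also known in queueing [8]. These works constrain the *realized* error count, which a calibrator with intermittent feedback cannot observe. A minimax lower bound for calibration from logged actions appears in [9], for propensities bounded away from zero.

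We settle the question for the expected coverage guarantee of [4] and every law of the feedback probabilities. Table I gives examples, and the contributions are as follows.

- *A lower bound for all calibrators:* The excess loss per round is $\Omega(\varepsilon^2)$, even with randomization, score feedback and exact knowledge of the score distribution. The proof extends the change-of-measure approach to bias and variance [10], [11]. It averages over perturbations whose strength and duration depend on each round's feedback probability.
- *A matching method:* Deferred mirror OCP (DM-OCP) attains $O(\varepsilon^2)$ from binary feedback, and its coverage guarantee does not involve $p_{\min}$. Its mirror map is a soft version of the barriers in [6], [7], [12]. Carrying large updates forward is an idea from gradient clipping [13]. The new ingredients are the weight-dependent release rates and the rule that decides when to defer.
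- *A separation from IM-OCP:* With the true prior, no constant step size or regularization weight makes IM-OCP rate-optimal.

**Table I.** Order of the optimal long-run excess loss per round. Here $V=\mathbb E[1/p]$.

| Feedback probabilities | Earlier work | This work |
|---|---|---|
| $p=1$ | $K^{-2}$ law, pathwise coverage [6], [7] | $K^{-2}$ |
| $p\ge1/K$ | IM-OCP, which pays $\Omega(V/K)$ by Proposition 1 | $(V/K)^2$ |
| $\Pr(p\le z)=z^\gamma$, $\gamma>1$ | no guarantee from [4] | $K^{-2}$ |
| same, $1/2<\gamma<1$ | no guarantee from [4] | $K^{-2\gamma}$ |
| same, $0<\gamma<1/2$ | no guarantee from [4] | $K^{-\gamma/(1-\gamma)}$ |

## II. Background

### A. Online Calibration with Intermittent Feedback

Fix $\alpha\in(0,1)$ and put $\kappa=\min\{\alpha,1-\alpha\}$. In round $t$, a calibrator is told a probability $p_t\in(0,1]$. It picks a threshold $r_t\in\mathbb R$ using the probabilities and feedback seen so far and its own randomness. The prediction set consists of the labels with score at most $r_t$. The true label has score $s_t\in[0,1]$, so the error is $E_t=\mathbf 1\{s_t>r_t\}$.

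Feedback arrives when an independent Bernoulli($p_t$) variable $o_t$ equals one. It consists of $E_t$ (*binary feedback*) or of $s_t$ (*score feedback*). We write $w_t=1/p_t$.

Let $\nu$ be a probability law on $(0,1]$ and let $K\ge1$. A calibrator is *$K$-valid* over the horizon $T$ if
$$\Big|\mathbb E\sum_{t=1}^n(E_t-\alpha)\Big|\le K\qquad\text{for all }n\le T,\tag{1}$$
for every fixed score sequence and every fixed sequence of probabilities in the support of $\nu$. In terms of the quantile loss $\ell(r,s)=(\alpha-\mathbf 1\{s>r\})(r-s)$, its regret on fixed sequences is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell(r_t,s_t)-\min_r\sum_{t=1}^T\ell(r,s_t).\tag{2}$$

### B. Intermittent Mirror Online Conformal Prediction

Let $P$ be a prior on $[0,1]$ with distribution function $F$, and let $\sigma>0$. IM-OCP with constant step size $\eta$ starts from $r_1=1-\alpha$ and sets
$$M_0(r_{t+1})=M_0(r_t)+\eta w_to_t(E_t-\alpha),\qquad M_0(r)=F(r)-(1-\alpha)+\sigma r.\tag{3}$$
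If the slope of $M_0$ lies in $[\mu,L]$, then [4, Theorem 1] gives (1) with $K=L/\eta+L/(\mu p_{\min})$. This value always exceeds $1/p_{\min}$. For fixed $p_{\min}$ and $\eta\propto T^{-\beta}$, [4, Corollary 1] gives $K=O(T^\beta)$ and regret $O(T^{\max\{\beta,1-\beta\}})$.

### C. Performance Under a Correct Prior

In the *nominal model*, the scores are i.i.d. from $P$. The probabilities $p_t$ are i.i.d. from $\nu$ and independent of the scores.

Assume that $F$ is continuous, let $F(q)=1-\alpha$, and put $u(r)=F(r)-F(q)$. The threshold $r$ then errs with probability $\alpha-u(r)$. We assume that, for some $0<\lambda_-\le\lambda_+$,
$$\lambda_-|r-q|\le|u(r)|\le\lambda_+|r-q|\qquad\text{for }r\in[0,1].\tag{4}$$
This holds for every bounded density that is bounded away from zero near $q$, including both priors used in [4]. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\alpha$ and $\lambda_\pm$.

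The *excess loss* in the nominal model is
$$\mathrm{Exc}(T)=\sum_{t=1}^T\mathbb E\,\Delta(r_t),\qquad \Delta(r)=\mathbb E_{s\sim P}[\ell(r,s)-\ell(q,s)]=\int_q^ru(z)\,dz.\tag{5}$$
It differs from the nominal average of (2) by at most $1/\lambda_-$. Moreover, for all real $r$,
$$\frac{\lambda_-}{2\lambda_+^2}u(r)^2\le\frac{\lambda_-}{2\lambda_+}(r-q)u(r)\le\Delta(r)\le\frac{\lambda_+}2(r-q)^2.\tag{6}$$
Let $\mathrm{Exc}^\star(T)$ be the infimum of (5) over $K$-valid calibrators. All proofs are in the Appendix.

## III. The Limit of Prior Information

### A. The Critical Scale

Let $w=1/p$ with $p\sim\nu$, and put $V=\mathbb E w\in[1,\infty]$. Define $Z(w)=\min\{w/K,\sqrt{w/K}\}$. The *critical scale* $\varepsilon$ is the positive solution of
$$\varepsilon=\mathbb E\min\{1/\varepsilon,\ Z(w)\}.\tag{7}$$
The right side is continuous and nonincreasing in $\varepsilon$, and $Z\ge1/K$. Hence the solution is unique and lies in $[1/K,1]$. To treat shorter horizons, we also use
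$$\varepsilon_m=\mathbb E\min\{m,Z(w)\},\qquad 1\le m\le1/\varepsilon.\tag{8}$$
Note that $\varepsilon_m\le\varepsilon\le1/m$ and $\varepsilon_{1/\varepsilon}=\varepsilon$.

Informally, (7) sorts the rounds into three groups. Weights below $K$ can be absorbed at once, and they matter through their variance. A larger weight can be repaid over $\tau$ rounds, which costs $w/\tau$ in loss and uses $\tau$ units of the coverage budget. Balancing the two gives the square root. For the largest weights it is cheaper to give up on the round.

### B. Lower Bounds

**Theorem 1.** *Let $C_0=64/(\alpha(1-\alpha))$, $1\le m\le1/\varepsilon$ and $T\ge C_0Km/\varepsilon_m$. In the nominal model, every $K$-valid calibrator satisfies*
$$\sum_{t=1}^T\mathbb E\,u(r_t)^2\ge c\,\varepsilon_m^2T\qquad\text{and}\qquad\mathrm{Exc}(T)\ge c\,\varepsilon_m^2T.\tag{9}$$
*This holds even if it receives score feedback and knows $P$, $\nu$, $T$ and $p_1,\dots,p_T$ in advance.*

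The first sum is the cumulative mean squared training-conditional coverage error considered in [6]. For $p=1$ we have $\varepsilon=1/K$, so the inverse-square law persists when pathwise coverage is weakened to (1).

IM-OCP obeys a much larger lower bound. A related result for ACI with full feedback is [5, Proposition 3.1].

**Proposition 1.** *Let $P$ have density at most $\bar f$, and let the support of $\nu$ be bounded away from zero. Run IM-OCP with prior $P$ and any $\eta,\sigma>0$. If it is $K$-valid over all horizons for some $K\ge V$, then*
$$\liminf_{T\to\infty}\frac{\mathrm{Exc}(T)}T\ge\frac{c\,V}{\bar fK}.$$

## IV. Deferred Mirror Online Conformal Prediction (DM-OCP)

### A. Algorithm Development

Set
$$\lambda_0=\min\{\lambda_-,\kappa/3\},\qquad A=6000/\lambda_0^2,\qquad\delta=A\varepsilon,\qquad k=K/5.$$
A *blind* prediction outputs $r_t=-1$ with probability $\alpha$ and $r_t=1$ otherwise. This familiar device (see, e.g., [14]) errs with probability exactly $\alpha$ and has loss at most 2. If $\delta>\kappa/2$, DM-OCP always predicts blindly. It is then $K$-valid and has $\mathrm{Exc}(T)\le2T\le C\varepsilon^2T$. We now describe the main case, $\delta\le\kappa/2$.

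*1) Mirror map:* In terms of the offset $x=r-q$, define
$$M(x)=k\Big(\frac{x}{\delta+|x|}+x\Big),\qquad d(x)=\frac k4\max\Big\{\frac\delta{\delta+|x|},\sqrt\delta\Big\}.\tag{10}$$
The map $M$ has the same form as $M_0$, with the prior replaced by a heavy-tailed spike of width $\delta$ at $q$. The quantity $d(x)$ is the largest weight that is applied in a single step.

*2) Deferred updates:* Let $\mathcal A=\{w\ge1:\delta Z(w)\le\kappa/2\}$. For $w\in\mathcal A$, let $\rho(w)$ be the largest integer power of two not exceeding $\delta/(KZ(w))$. Then
$$w\rho(w)\le\delta\max\{1,Z(w)\}\le\kappa/2,\qquad 1/\rho(w)\le2KZ(w)/\delta.\tag{11}$$
Let $D_i$ indicate that round $i$ is deferred, and put $z_i=D_iw_io_i(E_i-\alpha)$. This amount is released geometrically at rate $\rho_i=\rho(w_i)$. With sums over the deferred rounds $i<t$, define
$$v_t=\sum_iz_i\rho_i(1-\rho_i)^{t-1-i},\quad J_t=\sum_iw_io_i\rho_i(1-\rho_i)^{t-1-i},\quad N_t=\sum_i(1-\rho_i)^{t-1-i}.\tag{12}$$
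Here $v_t$ is the amount released in round $t$, and $J_t$ bounds its size. The counter $N_t$ measures the deferred rounds still outstanding, whether or not they were observed.

*3) Summary:* Algorithm 1 combines these steps.

> **Algorithm 1: DM-OCP**
>
> Start with $\theta_1=0$. In round $t$, set $x_t=M^{-1}(\theta_t)$ and $\tilde r_t=q+x_t$. Apply the first case that holds.
>
> 1. *Saturated,* if $\tilde r_t\notin[0,1)$. Output $\tilde r_t$. The error $E_t=\mathbf 1\{\tilde r_t<0\}$ is known without feedback. Set $g_t=E_t-\alpha$.
> 2. *Direct,* if $w_t\le d(x_t)$. Output $\tilde r_t$ and set $g_t=w_to_t(E_t-\alpha)$.
> 3. *Deferred,* if $w_t\in\mathcal A$, $J_t\le\kappa/2$ and $N_t\le k$. Output $\tilde r_t$ and set $g_t=0$.
> 4. *Blind,* otherwise. Predict blindly and set $g_t=0$.
>
> Update $\theta_{t+1}=\theta_t+g_t+v_t$.

The rates are powers of two in $[K^{-3},1]$, and (12) can be updated with three registers per rate. The method therefore stores $O(\log K)$ real numbers.

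### B. Theoretical Guarantees

The first two results hold for all score sequences and all probabilities in $(0,1]$, whether or not $P$ and $\nu$ describe them.

**Lemma 1.** *If $\delta\le\kappa/2$, then $|\theta_t|\le3k$, $|x_t|\le3$, $|v_t|\le J_t\le\kappa$ and $N_t\le k+1$ for all $t$.*

**Theorem 2.** *DM-OCP satisfies (1) for every $n$. If $\delta\le\kappa/2$, it also satisfies*
$$\mathrm{Reg}(T)\le K+5\sum_{t=1}^T\min\Big\{1,\frac1{Kp_t}\Big\}+7n_0,\qquad n_0=\#\Big\{t\le T:p_t<\frac{20}{K\sqrt\delta}\Big\}.\tag{13}$$

We have $n_0=0$ whenever $p_{\min}\ge20/\sqrt K$. For fixed $p_{\min}$ and $K=T^\beta$, DM-OCP thus retains the worst-case rates of [4]. For general $\nu$, the average of (13) over the probabilities is at most $K+C\sqrt\varepsilon\,T$, by (F-1) below.

**Theorem 3.** *In the nominal model, DM-OCP satisfies $\mathrm{Exc}(T)\le C\varepsilon^2T$ for all $T$.*

Combining these results with Theorem 1, for $m=1/\varepsilon$ and for $m=1$, gives the characterization.

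**Corollary 1.** *For every $\nu$, every $K\ge1$ and all $T\ge C_0K/\varepsilon^2$,*
$$\mathrm{Exc}^\star(T)\asymp\varepsilon^2T$$
*under either binary or score feedback. If $p\ge1/K$ almost surely, then $\varepsilon=V/K$, and $T\ge C_0K^2/V$ suffices.*

## V. Examples

### A. A Rarely Audited Group

Suppose that a fraction $f$ of the rounds has feedback probability $p_0$ and the others are always observed. This is a two-group analogue of the building-dependent feedback in the experiment of [4]. Then
$$\varepsilon^2\asymp\frac1{K^2}+\min\Big\{f,\ \frac{f^2}{Kp_0},\ \frac{f^2}{(Kp_0)^2}\Big\}.\tag{14}$$
For example, take $f=K^{-3/2}$ and $p_0=K^{-2}$. The bound of [4] cannot certify a budget below $K^2$. Predicting blindly on the rare group costs order $K^{-3/2}$ per round. DM-OCP certifies the budget $K$ at cost $O(K^{-2})$, the same order as with full feedback.

### B. Probabilities Accumulating at Zero

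Let $\Pr(p\le z)=z^\gamma$ on $(0,1]$, with $\gamma>0$. As $K\to\infty$, with constants that may also depend on $\gamma$,
$$\varepsilon^2\asymp\begin{cases}K^{-2},&\gamma>1,\\ K^{-2}\log^2K,&\gamma=1,\\ K^{-2\gamma},&1/2<\gamma<1,\\ K^{-1}\log^2K,&\gamma=1/2,\\ K^{-\gamma/(1-\gamma)},&\gamma<1/2.\end{cases}\tag{15}$$
The transitions occur where $\mathbb E[1/p]$ and $\mathbb E[1/\sqrt p]$ become infinite.

For $K=T^\beta$ and large $T$, we obtain $\mathrm{Exc}^\star(T)\asymp\varepsilon^2T$ whenever $0<\beta<1/2$, and also for $\beta=1/2$ if $\gamma\le1$. For instance, with uniformly distributed feedback probabilities and $K=\sqrt T$, the optimal total excess loss is $\Theta(\log^2T)$.

## VI. Conclusion

The best performance that a correct prior allows under intermittent feedback is governed by the single equation (7). DM-OCP attains it by concentrating the mirror map at the prior's quantile and spreading rare observations over time.

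The constants have not been optimized, and we do not claim that the worst-case bound (13) is optimal. The characterization assumes i.i.d. feedback probabilities and a sufficiently long horizon. Deterministic schedules and shorter horizons remain open.

## Appendix

### A. Facts About the Excess Loss

The bound $|u(r)|\le\lambda_+|r-q|$ extends to $\mathbb R$, which gives the outer inequalities in (6). On $[0,1]$, the middle one follows from $\Delta(r)\ge\lambda_-(r-q)^2/2$. Beyond either endpoint $u$ is constant, so $\Delta(r)$ and $(r-q)u(r)$ increase by equal amounts and the inequality persists.

Next, let $\hat F$ be the empirical distribution function of the scores and $\hat q$ an empirical $(1-\alpha)$-quantile. Then $\lambda_-|\hat q-q|\le|u(\hat q)|\le\|\hat F-F\|_\infty$. By convexity,
$$0\le\sum_t[\ell(q,s_t)-\ell(\hat q,s_t)]\le T|\hat F(q)-F(q)|\,|q-\hat q|\le T\|\hat F-F\|_\infty^2/\lambda_-.$$
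The inequality $\Pr(\|\hat F-F\|_\infty>z)\le2e^{-2Tz^2}$ of [15] bounds the expectation by $1/\lambda_-$.

### B. Proof of Theorem 1

*Step 1: Strengths and durations.* Put $\omega=\alpha(1-\alpha)$, $G=16K/\omega$ and $\tau_0=G/\varepsilon_m\ge1$. Define
$$b(w)=\tau_0\min\{m,Z(w)\},\qquad\tau(w)=\Big\lceil\frac{b(w)}{\min\{1,w/K\}}\Big\rceil,\qquad a(w)=\frac{b(w)}{\tau(w)}.$$
The ratio inside the ceiling is $\tau_0$ for $w\le K$ and $\tau_0\min\{m,\sqrt{w/K}\}$ otherwise. Rounding at most doubles it. Using $m\le1/\varepsilon_m$ and the assumption on $T$, we get
$$\mathbb Eb=G,\quad b\le\frac G{\varepsilon_m^2},\quad a\le\min\Big\{1,\frac wK\Big\},\quad\frac{a\tau^2}w\le\frac{4\tau_0^2}K,\quad\tau\le2\tau_0m\le\frac T2.\tag{B-1}$$

For $1\le i,n\le T$, let
$$a_{n,i}=a(w_i)\mathbf 1\{0\le n-i<\tau(w_i)\},\qquad G_n=\sum_ia_{n,i}.$$
Let $\mathcal G=\{n\le T:|G_n-G|\le G/2\}$. For $n\ge T/2$, the variable $G_n$ is a sum of independent terms in $[0,1]$ with total mean $\mathbb E[a\tau]=G$. Chebyshev's inequality gives $\Pr(n\notin\mathcal G)\le4/G\le1/2$. Hence
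$$\mathbb E|\mathcal G|\ge T/4.\tag{B-2}$$

*Step 2: What validity forces.* In Steps 2–4, fix $p_1,\dots,p_T$, and hence $\mathcal G$. Let $\mathbb E_0$ refer to i.i.d. scores from $P$. Put $u_t=u(r_t)$ and $U=\sum_t\mathbb E_0u_t^2$.

For $n\in\mathcal G$, let $\mathbb E_n$ refer to independent scores, where $s_i$ has density $1+a_{n,i}h(s)$ with respect to $P$ and $h(s)=\mathbf 1\{s>q\}-\alpha$. Under this law, the conditional mean of $E_t-\alpha$ given $r_t$ is $-u_t+a_{n,t}\Gamma(r_t)$, where
$$\Gamma(r)=\int h(s)\mathbf 1\{s>r\}\,dP(s)=\begin{cases}(1-\alpha)(1-F(r)),&r\ge q,\\ \alpha F(r),&r<q.\end{cases}$$
In both cases $\Gamma(r)\ge\max\{0,\omega-|u(r)|\}$. With $S_n=\sum_ta_{n,t}\mathbf 1\{|u_t|>\omega/2\}$, it follows that
$$\sum_{t\le n}a_{n,t}\Gamma(r_t)\ge\frac\omega2(G_n-S_n)\ge4K-S_n.$$
Condition (1) holds for each score sequence, so it holds after averaging under either law. Thus $\mathbb E_0\sum_{t\le n}u_t\le K$ and $\mathbb E_n\sum_{t\le n}u_t\ge3K-\mathbb E_nS_n$. Subtracting and summing over $n\in\mathcal G$ gives
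$$2K|\mathcal G|\le\underbrace{\sum_{n\in\mathcal G}\sum_{t\le n}(\mathbb E_nu_t-\mathbb E_0u_t)}_{R_1}+\underbrace{\sum_{n\in\mathcal G}\mathbb E_nS_n}_{R_2}.\tag{B-3}$$

*Step 3: Bounding $R_1$.* The thresholds up to time $t$ are functions of the calibrator's randomness and of $(o_i,o_is_i)_{i<t}$. The likelihood ratio of these data is
$$\Lambda_{n,t}=\prod_{i<t}\big(1+o_ia_{n,i}h(s_i)\big).$$
Under $P$, the function $h$ has mean zero and variance $\omega$. For $n,n'\in\mathcal G$ we therefore have
$$\mathbb E_0[\Lambda_{n,t}\Lambda_{n',t}]=\prod_{i<t}(1+\omega p_ia_{n,i}a_{n',i})\le e^I,\qquad I=\omega\sum_{i<t}p_ia_{n,i}a_{n',i}\le\frac{\omega G_n}K\le24,\tag{B-4}$$
where we used $p_ia_{n',i}\le1/K$.

Put $H_t=\sum_{n\in\mathcal G,\,n\ge t}(\Lambda_{n,t}-1)$, so that $R_1=\sum_t\mathbb E_0[u_tH_t]$. Since $\mathbb E_0\Lambda_{n,t}=1$ and $e^I-1\le e^{24}I$,
$$\mathbb E_0H_t^2\le e^{24}\sum_{i<t}p_i\Big(\sum_{n\ge t}a_{n,i}\Big)^2\le e^{24}\sum_{i<t}p_ib(w_i)^2\mathbf 1\{t-i<\tau(w_i)\}.$$
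Sum over $t$ and use $b^2\tau/w=b\cdot a\tau^2/w\le4\tau_0^2b/K$. The Cauchy–Schwarz inequality yields
$$R_1\le C\tau_0\Big(\frac UK\sum_{i=1}^Tb(w_i)\Big)^{1/2}.\tag{B-5}$$

*Step 4: Bounding $R_2$.* For $n\in\mathcal G$ we have $0\le S_n\le2G$. By (B-4),
$$\mathbb E_nS_n=\mathbb E_0[\Lambda_{n,n}S_n]\le e^{12}(2G\,\mathbb E_0S_n)^{1/2}.$$
Also $\sum_na_{n,t}\le b(w_t)\le G/\varepsilon_m^2$, so Markov's inequality gives $\sum_n\mathbb E_0S_n\le4GU/(\omega\varepsilon_m)^2$. Another application of Cauchy–Schwarz yields
$$R_2\le C\tau_0\sqrt{TU}.\tag{B-6}$$

*Step 5: Averaging.* Insert (B-5) and (B-6) into (B-3) and average over the probabilities. By (B-2), Cauchy–Schwarz and $\mathbb Eb/K=16/\omega$,
$$KT/2\le C\tau_0\sqrt{T\,\mathbb EU}.$$
Since $K/\tau_0=\omega\varepsilon_m/16$, this gives $\mathbb EU\ge c\varepsilon_m^2T$. The second claim follows from (6). ∎

### C. Proof of Proposition 1

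Write $\vartheta_t=M_0(r_t)$. The map $M_0$ is an increasing bijection of $\mathbb R$. It is Lipschitz with constant $L=\bar f+\sigma\le\bar f(1+\sigma)$, since $\bar f\ge1$. The iterates stay within $\eta/p_{\min}$ of $[M_0(0),M_0(1)]$, because every step taken outside this interval points toward it.

We first bound $\eta$ from below. Let every $p_t$ equal the largest point $1/w_0$ of the support of $\nu$, so that $w_0\le V\le K$. Let all scores equal $j\in\{0,1\}$. Each observed round moves $\vartheta_t$ up if $\vartheta_t<M_0(j)$ and down otherwise, by an amount in $[\kappa\eta w_0,\eta w_0]$. Almost surely, $\vartheta_t$ therefore ends up and remains within $\eta w_0$ of $M_0(j)$.

By (3), validity means $|\mathbb E\vartheta_t-\vartheta_1|\le\eta K$. Bounded convergence gives $|M_0(j)-\vartheta_1|\le2\eta K$ for both values of $j$. Hence $1+\sigma\le4\eta K$, and so $\eta/L\ge1/(4\bar fK)$.

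Now consider the nominal model. An antiderivative $\Phi_0$ of $M_0^{-1}-q$ is $(1/L)$-strongly convex. Since $|E_t-\alpha|\ge\kappa$,
$$\mathbb E[\Phi_0(\vartheta_{t+1})-\Phi_0(\vartheta_t)]\ge-\eta\,\mathbb E[(r_t-q)u(r_t)]+\frac{\eta^2\kappa^2V}{2L}.$$
The left side telescopes to a quantity bounded in $T$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[(r_t-q)u(r_t)]\ge\frac{\kappa^2V}{8\bar fK},$$
and (6) completes the proof. ∎

### D. Proof of Lemma 1

We have $A\ge40$ and $A/K\le\delta\le1/4$. Thus $K\ge4A$, $k\ge32$, and
$$1\le\sqrt{AK}/20\le k\sqrt\delta/4\le d(x)\le k/4.\tag{D-1}$$
The inequality $|v_t|\le J_t$ is immediate from (12). The sequences $J_t$ and $N_t$ can increase only after a deferred round. Such a round starts with $J_t\le\kappa/2$ and $N_t\le k$. It adds at most $\kappa/2$ to the first, by (11), and at most one to the second.

We bound $\theta_t$ by induction.

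- If $\tilde r_t\in[0,1)$, then $|\theta_t|\le2k$, so $|\theta_{t+1}|\le2k+k/4+1\le3k$.
- If $\tilde r_t\ge1$, then $\theta_t>0$ and the increment $-\alpha+v_t$ lies in $[-2,0]$.
- If $\tilde r_t<0$, then $\theta_t<0$ and the increment $1-\alpha+v_t$ lies in $[0,2]$.

In each case $|\theta_{t+1}|\le3k$. Finally, $|x_t|\le|\theta_t|/k\le3$. ∎

### E. Proof of Theorem 2

Fix the scores and the probabilities. The case used in round $t$ is determined by the past. In each of the four cases, $g_t+z_t$ has the same conditional mean as $E_t-\alpha$. Moreover, $\mathbb E|z_t|\le\mathbb ED_t$.

*Coverage.* Summing the geometric releases gives
$$\sum_{t\le n}(g_t+z_t)=\theta_{n+1}+\sum_{i\le n:\,w_i\in\mathcal A}z_i(1-\rho_i)^{n-i}.$$
The rates $\rho_i$ are deterministic here, so the last sum has expected absolute value at most $\mathbb EN_{n+1}$. By Lemma 1, the left side of (1) is at most $4k+1\le K$.

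*Regret.* Let $r^\circ\in[0,1]$ attain the minimum in (2). Define
$$\Phi(\theta)=\int_0^\theta M^{-1}(\zeta)\,d\zeta\ge0,\qquad\Psi(\theta)=\Phi(\theta)-(r^\circ-q)\theta.$$
Then $\Psi'(\theta_t)=\tilde r_t-r^\circ\in[-4,4]$ and $\Psi''\le1/k$. Taylor's theorem and $|v_t|\le1$ give
$$-(\tilde r_t-r^\circ)g_t\le\Psi(\theta_t)-\Psi(\theta_{t+1})+5|v_t|+g_t^2/k.$$
On saturated and direct rounds, convexity bounds the instantaneous regret by the conditional mean of the left side. On the other rounds the left side vanishes and the regret is at most 2. By (D-1), there are at most $n_0$ of these.

Summing over $t$ now gives (13), because
$$\Psi(0)-\Psi(\theta_{T+1})\le3k,\qquad\mathbb E\sum_{t\le T}|v_t|\le\mathbb E\sum_{t\le T}|z_t|\le n_0,\qquad\mathbb Eg_t^2\le\min\{w_t,k\}.\qquad∎$$

### F. Proof of Theorem 3

We may assume $\delta\le\kappa/2$. Let $\mathcal F_t$ be the history before $p_t$ is drawn, and put
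$$y_t=\delta+|x_t|,\qquad Y=\sum_{t\le T}\mathbb Ey_t^2,\qquad\bar a(w)=\min\{1,w/K\}=\min\{1,Z(w)\}.$$
By (7), we have $\mathbb E\bar a\le\varepsilon$ and $\mathbb E[Z\mathbf 1_{\mathcal A}]\le\varepsilon$. Together with Markov's inequality, (7) also gives
$$\mathbb E[w\mathbf 1\{w\le K\}]\le K\varepsilon,\qquad\Pr\Big(w>\frac{k\sqrt\delta}4\Big)\le\frac{20\varepsilon}{\sqrt\delta}\le\frac{\sqrt\delta}2,\qquad\Pr(w\notin\mathcal A)\le\frac{2\delta\varepsilon}\kappa.\tag{F-1}$$

*Step 1: The releases are small.* A deferred round has $w_i>d(x_i)\ge K\delta/(20y_i)$. Since also $y_i\ge\delta$,
$$D_i\le20\,(y_i/\delta)\,\bar a(w_i)\mathbf 1\{w_i\in\mathcal A\}.\tag{F-2}$$
For $j\ge1$, let $f_j(w)=\rho(w)(1-\rho(w))^{j-1}$ on $\mathcal A$ and $f_j=0$ elsewhere. On $\mathcal A$ we have $\sum_jf_j=1$ and $\sum_jf_j^2\le\rho$. Write
$$J_t=\sum_{i<t}\xi_{i,t},\qquad\xi_{i,t}=D_iw_io_if_{t-i}(w_i),\qquad\bar J_t=\sum_{i<t}\mathbb E[\xi_{i,t}\mid\mathcal F_i].$$
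For fixed $t$, the difference $J_t-\bar J_t$ is a sum of martingale differences in $i$. By (11), $\bar a\,w\rho\le\delta Z$ on $\mathcal A$. Using (F-2) and the independence of $w_i$ and $y_i$,
$$\sum_{t\le T}\mathbb E(J_t-\bar J_t)^2\le\sum_{i\le T}\mathbb E[D_iw_i\rho_i]\le20\varepsilon\sum_{i\le T}\mathbb Ey_i\le\frac{20Y}A.$$
Again by (F-2), $\bar J_t\le(20/\delta)\sum_{i<t}y_ic_{t-i}$, where $c_j=\mathbb E[\bar af_j]$ and $\sum_jc_j\le\varepsilon$. Young's convolution inequality gives $\sum_{t\le T}\mathbb E\bar J_t^2\le(20/A)^2Y$. Since $A\ge40$,
$$\sum_{t\le T}\mathbb Ev_t^2\le\sum_{t\le T}\mathbb EJ_t^2\le60Y/A.\tag{F-3}$$

*Step 2: Curvature along one step.* Take $\Phi$ from Appendix E and put $y(\zeta)=\delta+|M^{-1}(\zeta)|$. Then
$$\Phi''(\zeta)=\frac1{k(1+\delta/y(\zeta)^2)}\le\min\Big\{\frac1k,\frac{y(\zeta)^2}{k\delta}\Big\}.$$
We claim that $\Phi''(\zeta)\le4y_t^2/(k\delta)$ for all $\zeta$ between $\theta_t$ and $\theta_{t+1}$. This is clear if $y_t^2\ge\delta$.

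Otherwise, (D-1) gives $|\zeta-\theta_t|\le|g_t|+|v_t|\le2d(x_t)=k\delta/(2y_t)$. The function $k\delta/y(\zeta)$ is 1-Lipschitz, because away from zero its derivative has modulus $k\delta\,\Phi''(\zeta)/y(\zeta)^2\le1$. Hence $y(\zeta)\le2y_t$, and the claim follows. Consequently,
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\le x_t(g_t+v_t)+\frac{2y_t^2}{k\delta}(g_t+v_t)^2.\tag{F-4}$$

*Step 3: The offsets are small.* We have $\mathbb E[g_t\mid\mathcal F_t]=-\pi_tu(\tilde r_t)$. Here $\pi_t=1$ on saturated rounds, and otherwise $\pi_t=\Pr(w_t\le d(x_t)\mid\mathcal F_t)\ge1/2$ by (F-1).

Next, $x_tu(\tilde r_t)\ge\lambda_0x_t^2$. This follows from (4) if $\tilde r_t\in[0,1]$, and from $|u(\tilde r_t)|\ge\kappa$ and $|x_t|\le3$ otherwise. Finally, (F-1) and $K\varepsilon\ge1$ give $\mathbb E[(g_t+v_t)^2\mid\mathcal F_t]\le4K\varepsilon$.

Sum the expectations of (F-4), bounding $\sum_t\mathbb E[x_tv_t]$ by Cauchy–Schwarz and (F-3). This yields
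$$0\le\mathbb E\Phi(\theta_{T+1})\le-\frac{\lambda_0}2\sum_{t\le T}\mathbb Ex_t^2+\Big(\sqrt{\frac{60}A}+\frac{40}A\Big)Y.$$
By the choice of $A$, the bracket is at most $\lambda_0/8$. Hence $\sum_t\mathbb Ex_t^2\le Y/4$. Since $Y\le2\delta^2T+2\sum_t\mathbb Ex_t^2$, we obtain
$$Y\le4\delta^2T.\tag{F-5}$$

*Step 4: Blind rounds are rare.* A blind round requires $w_t\notin\mathcal A$, $J_t>\kappa/2$ or $N_t>k$. The first two events occur at most $C\varepsilon^2T$ times in expectation, by (F-1), (F-3), (F-5) and Markov's inequality.

For the third event, note that
$$N_t\le\sum_{i<t}\mathbf 1\{w_i\in\mathcal A\}(1-\rho_i)^{t-1-i}.$$
The terms are independent and lie in $[0,1]$. By (11), their total mean is at most $\mathbb E[\mathbf 1_{\mathcal A}/\rho]\le2K/A\le k/4$. Since $2^z\le1+z$ on $[0,1]$, we get $\mathbb E\,2^{N_t}\le e^{k/4}$. Therefore
$$\Pr(N_t>k)\le e^{k/4}2^{-k}\le C/K^2\le C\varepsilon^2.$$

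A blind round has $\Delta(r_t)\le2$. Every other round has $\Delta(r_t)\le\lambda_+x_t^2/2$ by (6). Together with (F-5), this proves the theorem. ∎

### G. Computations for Section V

For (14), put $z=Z(1/p_0)$. Equation (7) reads $\varepsilon=(1-f)/K+f\min\{1/\varepsilon,z\}$. With $\varepsilon\ge1/K$, it implies
$$\max\big\{1/K,\ \min\{\sqrt f,fz\}\big\}\le\varepsilon\le1/K+\min\{\sqrt f,fz\}.$$

For (15), integrating the tail of $Z$ gives
$$\varepsilon=\varepsilon_1+K^{-\gamma}\int_1^{1/\varepsilon}z^{-2\gamma}dz,\qquad\varepsilon_1=\frac1K\Big(1+\int_1^Kz^{-\gamma}dz\Big)\ge K^{-\gamma}.$$
Dominated convergence in (7) shows that $\varepsilon\to0$ as $K\to\infty$. There are three cases.

- If $\gamma>1/2$, the first integral is bounded, so $\varepsilon\asymp\varepsilon_1$.
- If $\gamma=1/2$, then $\varepsilon\asymp K^{-1/2}\log(1/\varepsilon)$.
- If $\gamma<1/2$, then $\varepsilon\asymp K^{-\gamma}\varepsilon^{2\gamma-1}$.

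Solving these relations gives (15).

For the claim about $K=T^\beta$, apply Theorem 1 with $m=1$ if $\gamma>1/2$ and with $m=1/\varepsilon$ otherwise. In both cases $\varepsilon_m\asymp\varepsilon$. The required horizon $C_0Km/\varepsilon_m$ is $O(K^2)$ for every $\gamma$, and it is $o(K^2)$ for $\gamma\le1$.

## References

[1] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[2] M. Zhao, R. Simmons, H. Admoni, A. Ramdas, and A. Bajcsy, "Conformalized interactive imitation learning: Handling expert shift and intermittent feedback," arXiv:2410.08852, 2024.

[3] Z. Zhang, Z. Lu, and H. Yang, "The benefit of being Bayesian in online conformal prediction," arXiv:2410.02561, 2024.

[4] B. Wang, M. Zecchin, and O. Simeone, "Mirror online conformal prediction with intermittent feedback," arXiv:2503.10345, 2025.

[5] Y. Gui, R. F. Barber, and C. Ma, "The cost of enforcing long-run coverage: A phase transition in online conformal prediction," arXiv:2611.21542, 2026.

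[6] J. Liang, Z. Ren, and Y. Chen, "Tradeoff between long-term and training-conditional coverage in online conformal prediction," arXiv:2612.42565, 2026.

[7] M. Liu, "The price of hard coverage constraints in online conformal prediction," arXiv:2611.22646, 2026.

[8] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] X. Qiao, Y. Lin, K. Ji, X. Wang, and T. Yao, "Counterfactual online conformal prediction under adaptive logging," arXiv:2609.30811, 2026.

[10] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

[11] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," *Ann. Statist.*, vol. 51, 2023.

[12] A. N. Angelopoulos, E. Candès, and R. J. Tibshirani, "Conformal PID control for time series prediction," *NeurIPS*, 2023.

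[13] B. Elesedy and M. Hutter, "U-Clip: On-average unbiased stochastic gradient clipping," arXiv:2302.02971, 2023.

[14] O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, and A. Roth, "Practical adversarial multivalid conformal prediction," *NeurIPS*, 2022.

[15] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
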